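# Sharing with Many Incumbents: Minimax Regret When the Entrant Pays for Inspections

Claude

*Autonomous unpublished manuscript*

## Abstract

A commercial user who enters a protected band usually interferes with many scientific or public users. They cannot be compensated, their claims can be checked only at a cost, and the entrant's fee must pay for the checks. We ask how welfare deteriorates as their number grows.

There are $n$ incumbents, each valuing the band at $v$, and a perfect inspection costs $K$. Truthful reporting must be an ex post equilibrium. At every profile of reports, the expected fee must be at least the expected cost of inspection. We study the minimax regret in allocative welfare.

When interference is independent of the entrant's activity, the regret is at most $\sqrt{Kv/2}+4K$ for every $n$. If $v\ge 1000K$, it is exactly the regret with a single incumbent. If $v\le K$, it converges to $K$, the cost of one inspection. When interference scales with the entrant's activity, the regret is asymptotic to $K\ln n$ for fixed $v$ and $K$. Finally, under independent interference, deterring collusion among the incumbents raises the regret to $(1+o(1))\sqrt{Knv/2}$ as $nv/K\to\infty$.

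**Keywords:** Mechanism Design · Costly Inspection · Spectrum Sharing · Minimax Regret

## 1 Introduction

Consider a satellite operator that seeks access to a band used for radio astronomy. The operator knows what access is worth, and each observatory knows how much the satellites would damage its measurements. The regulator may charge the operator, but may neither pay nor fine an observatory. It can only commission a measurement to check an observatory's claim, and it has no funds of its own for doing so.

Bobbio, Berry, Honig, Nguyen, Subramanian and Vohra [1] formulate this problem for one incumbent. A constellation, however, passes over many telescopes. Each has a reason to exaggerate, so the claims multiply while there is still only one fee. How many incumbents can one entrant afford to keep honest?

The question is hardest when every application must fund its own review. Inspections are needed when the entrant is turned away, and an entrant who is certain to be turned away will pay nothing. A deterministic regulator must then ignore the incumbents, and its worst-case loss is linear in $n$. We show that a regulator who uses lotteries can do far better.

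### Contributions

We extend the model of [1] to $n$ incumbents and rule out a deficit at every profile of reports. Incentives are ex post and no prior is used. A mechanism is evaluated by its largest loss of allocative welfare relative to the first best.

**Solution structure.** A monotone sharing rule can finance its inspections exactly when it is superharmonic for an explicit Markov process, in which claims lapse one at a time while the entrant's value decays. For every $n$, a minimax rule is the value function of an optimal stopping problem (Theorem 1).

**Independent interference.** The minimax regret is bounded uniformly in $n$. For $v\ge1000K$ it does not depend on $n$, and we give its exact value. For $v\le K$ its limit is exactly $K$ (Theorem 2).

**Power interference.** For fixed $v$ and $K$, the minimax regret is $K\ln n+O(\ln\ln n)$ (Theorem 3). The two interference technologies of [1] therefore behave differently in large populations.

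**Distortions.** Under independent interference, collusion-proof mechanisms have asymptotically the same minimax regret as one incumbent with the combined stake $nv$ (Theorem 4).

**Paper structure.** Section 2 sets up the model. Section 3 describes the optimal mechanism and its regret. Section 4 treats determinism, spending and collusion, and Section 5 concludes. The proofs are in the appendices.

### 1.1 Related Work

The closest paper is [1], which builds on [2]. It studies expected welfare with one incumbent and a budget balanced on average over types. It names ex post budgets and multiple entrants as future directions, but does not consider multiple incumbents. We use its environment and none of its theorems.

Our treatment of the incumbents' incentives follows Ben-Porath, Dekel and Lipman [3] and especially Erlanson and Kleiner [4], who find the optimal Bayesian mechanism for a binary collective decision with verification. Their principal pays for verification directly.

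Fotakis, Tzamos and Zampetakis [5] show that a number of inspections independent of $n$ suffices to approximate welfare. For two outcomes, their exponential mechanism has additive error $\varepsilon n$ with $O(1/\varepsilon)$ expected inspections. Gouleakis, Tzamos and Zampetakis [6] certify a sum by sampling its terms in proportion to their size, a device we use against collusion. In neither paper is the money for inspection raised from a privately informed participant. We impose that constraint, and under ex post incentives and independent interference we obtain an additive error that does not grow with $n$.

When many affected parties must instead be induced by money to consent, efficient projects can become almost impossible, as shown by Rob [7] and Mailath and Postlewaite [8]. Our incumbents have no veto. Random prices as a means of minimizing regret appear in Bergemann and Schlag [9].

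## 2 Model

There are a regulator, an entrant and $n$ incumbents. The entrant privately knows its value $u\in[0,\infty)$ for access. Each incumbent values exclusive use at $v>0$ and privately knows a parameter $\alpha_i\in[0,\infty)$. Sharing costs incumbent $i$

$$h_i=\min\{v,\alpha_i\}\quad\text{(independent interference)},\qquad h_i=\min\{v,\alpha_iu\}\quad\text{(power interference)}.$$

The total harm is $H=\sum_i h_i$, and the gain from sharing is $\Gamma=u-H$.

A mechanism collects reports, inspects some incumbents, possibly randomly and adaptively, and decides whether to share. Inspecting $i$ costs $K>0$ and reveals $\alpha_i$. At a truthful profile $(\alpha,u)$, let $x$ be the probability of sharing, $c_i$ the probability of inspecting $i$, and $p$ the expected fee. All rules are measurable. The mechanism is **feasible** if at every profile:

- no agent gains by misreporting when the others are truthful;
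- the entrant is willing to participate: $ux-p\ge0$;
- the fee covers the inspections: $p\ge K\sum_i c_i$.

Incumbents want to lower the probability of sharing. As in [1], their incentive constraint is imposed on types with zero harm as well.

Two further conventions differ from [1]. Inspection may be correlated with the allocation lottery, as in [3, 4]. We also allow a surplus. If repeat measurements are permitted, spending the surplus on them balances the budget exactly and leaves the sharing rule unchanged.

**Lemma 1.** *A rule $x$ is the sharing rule of a feasible mechanism if and only if it is nondecreasing in $u$ and*

$$u\,x(\alpha,u)-\int_0^u x(\alpha,s)\,ds\ \ge\ K\sum_{i}\Big[\sup_{\alpha_i'}x(\alpha_i',\alpha_{-i},u)-x(\alpha,u)\Big]\tag{1}$$

*at every profile. The left-hand side is the fee.*

We call such rules feasible. Following [1], welfare counts the value of the allocation, and inspection costs enter through the budget only. The **regret** of a rule and the **minimax regret** are

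$$\operatorname{Reg}(x)=\sup_{\alpha,u}\big(\Gamma^+-\Gamma x\big),\qquad R_n=\inf_{x\text{ feasible}}\operatorname{Reg}(x).$$

Put $\ell_R(z)=1-R/z$ for $z>R$, and $\ell_R(z)=0$ otherwise. Then $\operatorname{Reg}(x)\le R$ exactly when

$$x\ge \ell_R(\Gamma)\ \text{ everywhere},\qquad (H-u)\,x\le R\ \text{ whenever }H>u.\tag{2}$$

Fixing one incumbent's type at zero shows that $R_n$ is nondecreasing in $n$.

## 3 Properties of the Optimal Mechanism

Starting from $(\alpha,u)$, define the **lapse process** $(\alpha(t),u(t))$ by two independent kinds of moves:

- each $\alpha_i(t)$ drops to zero at rate $K$;
- at rate $u(t)$, the entrant's value is replaced by a uniform draw from $[0,u(t)]$.

Write $\Gamma(t)$ for the gain at the current state. The process is only a device for computing probabilities; the mechanism itself is static. Call a rule **monotone** if it is nondecreasing in $u$ and nonincreasing in each $\alpha_i$.

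**Theorem 1.** *Under either interference technology:*

1. *If $x$ is feasible, then $x(\alpha(t),u(t))$ is a supermartingale from every initial state. For monotone rules the converse holds.*
2. *The rule*
$$x^\circ(\alpha,u)=\sup_{\eta}\ \mathbb E\,\ell_{R_n}\big(\Gamma(\eta)\big),$$
*where $\eta$ ranges over stopping times, is feasible and has regret $R_n$. It is pointwise the smallest such rule.*

To evaluate $R_n$ we use two simpler families, both of which are feasible (Appendix A). The **margin rule** with margin $b>0$ and its mixture with reserve $R>0$ are

$$x_b(\alpha,u)=\Pr\big(\Gamma(t)\ge b\text{ for some }t\ge0\big),\qquad x^R=\int_R^\infty x_b\,\frac{R}{b^2}\,db.$$

The margin rule shares for sure when the gain is at least $b$. Elsewhere it shares just often enough to fund its inspections. Since $x_b\ge\ell_b(\Gamma)$ and $x^R\ge\ell_R(\Gamma)$, only the second condition in (2) needs checking for these rules.

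For example, take one incumbent, independent interference and $b\le u<H+b$. Then $x_b=K/(K+b)$. The entrant pays $b$ when it wins this lottery, which exactly covers an inspection whenever it loses.

### 3.1 Optimal Policy for Independent Interference

Let $\rho(v)$ be the unique $R\in(0,v)$ such that

$$\max_{R\le u\le v}\ (v-u)\int_R^u\frac{K\,db}{b^2(K+b)}=1.\tag{3}$$

It is well defined because the left-hand side falls continuously and strictly from $\infty$ to $0$ as $R$ goes from $0$ to $v$.

**Theorem 2.** *Under independent interference:*

1. *For all $n$, $v$ and $K$,*
$$\rho(v)=R_1\le R_n\le\sqrt{Kv/2}+4K.$$
*Moreover, $\rho(v)\sim\sqrt{Kv/2}$ as $v/K\to\infty$.*
2. *If $v\ge1000K$, then $R_n=\rho(v)$ for every $n$, and $x^{\rho(v)}$ is optimal.*
3. *If $v\le K$, then $x_K$ has regret at most $K$ for every $n$, and $\lim_{n\to\infty}R_n=K$.*

With large stakes, further incumbents add nothing to the worst-case loss, although the total harm can reach $nv$. Some lower bound on $v/K$ is necessary in part 2, because for $v\le K$ we have $R_1<K=\lim_n R_n$. We have not optimized the constant $1000$.

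### 3.2 Optimal Policy for Power Interference

**Theorem 3.** *Under power interference, for every $\beta\ge K(1+\ln n)$, the margin rule with $b=\beta+16Kv/\beta$ has regret at most $b$. Moreover,*

$$\rho(v)\le R_n\le K(1+\ln n)+8\sqrt{Kv}.$$

*For fixed $v$ and $K$, as $n\to\infty$,*

$$K\ln n-4K\ln\ln n-O(1)\ \le\ R_n\ \le\ K\ln n+O(1).$$

*Uniformly over $n\ge1$ and $v\ge K$, we have $R_n=\Theta(\sqrt{Kv}+K\ln n)$.*

The logarithm comes from profiles where many small $\alpha_i$ sum to slightly more than one. A few lapses make sharing desirable, so an entrant of moderate value must be offered some chance of access to fund the inspections. An entrant with value of order $nv$ can claim the same chance, and its harm scales with its value.

## 4 Qualitative Results and Inefficiency

### 4.1 Lotteries and spending

With a budget that must hold at every profile, randomization is essential.

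**Proposition 1.** *Under either technology, every feasible rule with values in $\{0,1\}$ ignores the incumbents' reports and has regret at least $nv/2$.*

Our objective leaves out the resources spent on inspection. If the entrant's value is spread out, that spending can also be bounded independently of $n$.

**Proposition 2.** *Assume independent interference, and let $R=\sqrt{Kv/2}+4K$. Suppose that, given $\alpha$, the value $u$ has a density $g$ with $ug(u)\le\gamma$. Then the inspections required by $x^R$ cost at most $\gamma R$ in expectation. The expected allocative loss plus this cost is at most $(1+\gamma)R$.*

For example, $\gamma=1$ for the uniform distribution on any interval $[0,\bar u]$.

### 4.2 Collusion

Feasibility deters one liar at a time. Several incumbents who exaggerate together may shield one another from inspection. Call a feasible mechanism **collusion-proof** if, at every profile, no joint misreport by incumbents lowers the probability of sharing. Let $R_n^{\rm col}$ be the minimax regret in this class.

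**Theorem 4.** *Under independent interference, $R_n^{\rm col}\ge\rho(nv)$, and*

$$R_n^{\rm col}=(1+o(1))\sqrt{Knv/2}\qquad\text{as }nv/K\to\infty.$$

The lower bound also applies when truth must be a dominant strategy for the incumbents. In that case, switching liars to the truth one at a time never raises the probability of sharing, so the mechanism is collusion-proof. Bounded regret therefore depends on the use of ex post equilibrium. Even with collusion, the regret is a vanishing fraction of the total stake.

## 5 Conclusions & Future Work

Under independent interference and ex post incentives, one entrant can finance the inspection of any number of incumbents at a bounded allocative loss. The loss grows logarithmically under power interference. Under independent interference with collusion, it grows as a square root.

### Future Work

**Intermediate stakes.** For $K<v<1000K$, Theorem 1 characterizes the optimum, but we have no closed form for $R_n$ when $n\ge2$. The smallest constant that can replace $1000$ in Theorem 2 is open.

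**Stronger incentives.** We do not know whether dominant strategies attain the bound of Theorem 4, or what collusion costs under power interference.

## A Appendix: Technical Preliminaries and Auxiliary Results

Throughout the appendices we rescale money and time so that $K=1$.

We realize the lapse process as follows. Incumbent $i$ lapses at an independent time $\tau_i\sim\mathrm{Exp}(1)$. Independently, take a unit-rate Poisson process of points (time, height) in $(0,\infty)^2$. Let $L(t)$ be the lowest height seen by time $t$, and put $u(t)=\min\{u,L(t)\}$. This has the required jump rates, and

$$\Pr(L(t)\ge s)=e^{-st}.$$

**Proof of Lemma 1.** By the standard characterization [10], the entrant is truthful exactly when $x$ is nondecreasing in $u$ and $p=ux-\int_0^ux+p(\alpha,0)$. Participation and the budget together force $p(\alpha,0)=0$.

Suppose type $\alpha_i'$ reports $\alpha_i$. Unless $i$ is inspected, the mechanism runs as at the truthful profile $(\alpha,u)$. It therefore shares with probability at most $x(\alpha,u)+c_i(\alpha,u)$. Truthfulness requires $c_i$ to be at least the $i$th bracket in (1), which proves necessity.

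Conversely, let $c_i$ equal that bracket, so that $c_i\le1-x$. Draw the allocation. If it is exclusivity, inspect $i$ with conditional probability $c_i/(1-x)$, and switch to sharing if a lie is found. A lone liar faces sharing with probability $x+c_i$, which is at least its probability under the truth. ∎

**Proof of Theorem 1.** The lapse process has generator

$$\mathcal Lx(\alpha,u)=\int_0^u\big[x(\alpha,s)-x(\alpha,u)\big]ds+\sum_i\big[x(0,\alpha_{-i},u)-x(\alpha,u)\big].$$

From a given start its jump rates are bounded, so the supermartingale property is equivalent to $\mathcal Lx\le0$. Inequality (1) implies $\mathcal Lx\le0$. For monotone rules the two are equivalent, because each supremum in (1) is attained at zero. This proves part 1.

On $\{u\le\bar u\}$, the process is the Markov chain with transition operator

$$Px(\alpha,u)=\frac1{\bar u+n}\Big[\int_0^{\bar u}x(\alpha,\min\{u,s\})\,ds+\sum_ix(0,\alpha_{-i},u)\Big],$$

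run at Poisson times. Also, $\mathcal Lx\le0$ means $Px\le x$. We use the classical theorem of optimal stopping [11]: for a measurable reward $f$ with values in $[0,1]$, the value function is the increasing limit of $f_0=f$, $f_{k+1}=\max\{f,Pf_k\}$, and it is the smallest $x\ge f$ with $Px\le x$.

The operator $P$ preserves monotonicity. Hence, for monotone $f$, the value function is the smallest feasible rule above $f$. Now $\Gamma^+$ is monotone under both technologies. For power interference this follows from $\Gamma/u=1-\sum_i\min\{v/u,\alpha_i\}$.

Taking $f=\mathbf 1\{\Gamma\ge b\}$ shows that $x_b$ is monotone and feasible. So is $x^R$, because $\mathcal L$ is linear.

Next take $f=\ell_R(\Gamma)$ with $R>R_n$. Its value function lies below a feasible rule of regret at most $R$, so it satisfies both conditions in (2). As $R\downarrow R_n$, these value functions increase to $x^\circ$. Thus $x^\circ$ satisfies (2) with $R=R_n$. Every optimal rule is feasible and lies above $\ell_{R_n}(\Gamma)$, hence above $x^\circ$. ∎

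**Lemma 2.** *Under either technology, $R_n\ge\rho(v)$. Under independent interference, $R_n^{\rm col}\ge\rho(nv)$.*

**Proof.** Let $x$ be feasible with regret at most $R>0$. Fix $\alpha=(\alpha_1,0,\dots,0)$ and put $w(u)=x(\alpha,u)$. By (1) and (2),

$$(1+u)\,w(u)-\int_0^uw\ \ge\ x(0,u)\ \ge\ \ell_R(u).\tag{4}$$

Let $\underline w(u)=R\int_R^u\frac{db}{b^2(1+b)}$ for $u\ge R$, and $\underline w(u)=0$ otherwise. Differentiating shows that $(1+u)\underline w-\int_0^u\underline w=\ell_R(u)$. Therefore $\delta=(\underline w-w)^+$ satisfies $\delta(u)\le\int_0^u\delta$, and Gronwall's inequality gives $w\ge\underline w$.

For each $u\in[R,v]$, choose $\alpha_1$ so that $h_1=v$ at $u$. Then (2) gives $(v-u)\underline w(u)\le R$. By (3), $R\ge\rho(v)$.

For a collusion-proof mechanism, let incumbents of type zero jointly report $\alpha=(v,\dots,v)$. Sharing then has probability at most $x(\alpha,u)+\sum_ic_i(\alpha,u)$. So (4) holds for this $\alpha$, whose total harm is $nv$, and the same argument applies. ∎

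**Lemma 3.** *We have $\rho(v)\sim\sqrt{v/2}$ as $v\to\infty$. If $v\ge1000$, then $\rho(v)^2\ge0.4v$ and $\rho(v)\ge20$.*

**Proof.** Write $\rho=\rho(v)$. The integrand in (3) lies between $\frac\rho{1+\rho}b^{-3}$ and $b^{-3}$. The upper bound gives $\rho\le\sqrt{v/2}$. For $v\ge1$, the lower bound with $u=v^{2/3}$ gives

$$2\rho(1+\rho)\ \ge\ (v-u)\Big(1-\frac{\rho^2}{u^2}\Big)\ \ge\ v\big(1-v^{-1/3}\big)\big(1-\tfrac12v^{-1/3}\big).$$

This proves the asymptotic formula. For $v\ge1000$, the right-hand side is at least $0.855v$, while $2\rho\le\sqrt{2v}\le0.045v$. ∎

**Proof of Proposition 1.** If $x(\alpha,u)=0$, the fee is zero. By (1), $x$ remains zero when any one $\alpha_i$ changes. Changing coordinates in turn shows that $x(\cdot,u)\equiv0$. So $x$ depends only on $u$. At $u=nv/2$, the gain takes both values $\pm nv/2$. ∎

## B Appendix: Independent Interference

Fix $h\in[0,v]^n$ and a margin $b$. Define the remaining harm, the lapsed harm and the initial shortfall by

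$$H_t=\sum_ih_i\mathbf 1\{\tau_i>t\},\qquad M_t=H-H_t,\qquad y=H-u.$$

Let $\sigma\sim\mathrm{Exp}(b)$ be the first time of a Poisson point with height below $b$. Let $\sigma'$ be the first time of a point with height in $[b,b+H_\sigma)$. Given $\sigma$ and the lapse times, $\sigma'\sim\mathrm{Exp}(H_\sigma)$. Put $T=\min\{\sigma,\sigma'\}$.

Suppose $\Gamma(t)\ge b$. Then $L(t)\ge b+H_t$, so $t<\sigma$. Hence $H_t\ge H_\sigma$, and so $t<\sigma'$ too. Also $u\ge b+H_t$, that is, $M_t\ge y+b$. Therefore

$$x_b\le\Pr(M_T\ge y+b).\tag{5}$$

For a nonnegative vector $z$, define

$$Q(z)=\mathbb E\int_0^\sigma\exp\Big(-t-t\sum_jz_j\mathbf 1\{\tau_j>\sigma\}\Big)dt.$$

Integrating over $\tau_i$ gives

$$\Pr(\tau_i\le T)=Q(h_{-i}),\qquad \mathbb EM_T=\sum_ih_i\,Q(h_{-i}).\tag{6}$$

Finally, let $\pi_k=\mathbb E(1-e^{-\sigma})^k=\prod_{j=1}^k\frac j{j+b}$.

**Lemma 4.** *Let $b\ge2$, and let $z$ have entries in $[0,v]$ with sum at least $D\ge0$.*

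*(a) $Q(z)\le q(D)$, where*
$$q(D)=\frac1{1+b}\Big[1-\frac{bD}{(b+2)(b+2+D)}\Big]\le\frac2{b^2}+\frac1D.$$

*(b) If $k\ge1$ is an integer and $D\ge(k-1)v$, then $Q(z)\le\pi_k+4/(kv)$.*

*(c) The sequence $(k\pi_k)_{k\ge1}$ is nonincreasing, and $\mathbb EM_T\le v/b+4$.*

**Proof.** The function $Q$ is symmetric, convex and nonincreasing, and zero entries do not affect it. By symmetry and convexity, moving mass from a smaller entry to a larger one cannot decrease it.

(a) Merge all entries into one and reduce it to $D$. For this vector, $Q$ equals

$$\pi_2+\mathbb E\,\frac{e^{-\sigma}\big(1-e^{-(1+D)\sigma}\big)}{1+D}=\frac2{(b+1)(b+2)}+\frac b{(b+1)(b+2+D)}=q(D).$$

The middle expression gives the stated upper bound.

(b) In the same way, it suffices to treat $k-1$ entries equal to $v$. Given $\sigma$, the number $B$ of them that survive past $\sigma$ is binomial with parameters $k-1$ and $e^{-\sigma}$. The event $B=0$ contributes $\pi_k$. If $B\ge1$, the integral is at most $1/(vB)\le2/(v(B+1))$. Finally, $\mathbb E[1/(B+1)\mid\sigma]\le e^\sigma/k$, and $\mathbb Ee^\sigma=b/(b-1)\le2$.

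(c) The ratio of consecutive terms is $(k+1)^2/(k(k+1+b))\le1$. By (6), $\mathbb EM_T$ is convex in each $h_i$ separately, so it is maximized at a vertex of $[0,v]^n$. At a vertex with $k\ge1$ nonzero entries, (b) bounds it by $kv\pi_k+4\le v\pi_1+4$. ∎

We will repeatedly use $\int_R^\infty b^{-j}\,Rb^{-2}\,db=R^{-j}/(j+1)$.

**Proof of Theorem 2, part 1.** Let $R=\sqrt{v/2}+4$ and $y>0$. By (5), Markov's inequality and Lemma 4(c), $yx_b\le v/b+4$ for $b\ge R$. Hence

$$y\,x^R\le\frac v{2R}+4\le R,$$

and $\operatorname{Reg}(x^R)\le R$.

For $n=1$ and $H>u$, we have $x_b=\mathbf 1\{b\le u\}\Pr(\tau_1<\sigma)=\mathbf 1\{b\le u\}/(1+b)$. By (3), $x^{\rho(v)}$ has regret at most $\rho(v)$. Lemmas 2 and 3 give the remaining claims. ∎

**Proof of Theorem 2, part 2.** Put $R=\rho(v)$, so that $R\ge20$ and $v\le2.5R^2$. By Lemma 2, it suffices to prove $yx^R\le R$ for $y>0$. Let $h_1$ be the largest harm, put $D=H-h_1$, and consider margins $b\ge R$. Every $h_{-i}$ has sum at least $D$.

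*Case 1: $D\ge v/4$.* If $D<v$, then (6) and Lemma 4(a) give $\mathbb EM_T\le Hq(D)\le4v/b^2+5$. If $D\ge v$, put $k=\lfloor D/v\rfloor+1\ge2$. Then $H\le(k+1)v\le\frac32kv$, and Lemma 4(b) and (c) give

$$\mathbb EM_T\le\tfrac32(kv\pi_k+4)\le\tfrac32(2v\pi_2+4)\le\frac{6v}{b^2}+6.$$

In both subcases, (5) yields $yx^R\le2v/R^2+6\le11<R$.

*Case 2: $D<v/4$ and $u\ge\min\{h_1,v/3\}$.* Here $y\le2v/3+D$. We have

$$\min\{M_T,y\}\le y\,\mathbf 1\{\tau_1\le T\}+\sum_{i\ne1}h_i\mathbf 1\{\tau_i\le T\}.$$

Taking expectations and using (5),

$$y\,x_b\le(y+D)\,q(D)\le\frac{2v}{3b}+2Dq(D)\le\frac{2v}{3b}+\frac v{b^2}+2.$$

Therefore $yx^R\le\frac v{3R}+\frac v{3R^2}+2\le\frac{5R+17}6\le R$.

*Case 3: $D<v/4$ and $u<\min\{h_1,v/3\}$.* Now $y>D$, so the event in (5) requires $\tau_1\le T$. Thus $x_b\le q(D)$. Also $x_b=0$ for $b>u$, so we may assume $u\ge R$. For $R\le b\le u$,

$$\frac{(b+2)^2+2D}b\le\frac v3+5+\frac v{40}\le v-u.$$

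Rearranging gives

$$\frac D{v-u+D}\le\frac{bD}{(b+2)(b+2+D)}.$$

It follows that $yx_b\le(v-u+D)\,q(D)\le(v-u)/(1+b)$. By (3),

$$y\,x^R\le R\,(v-u)\int_R^u\frac{db}{b^2(1+b)}\le R.\qquad∎$$

**Proof of Theorem 2, part 3.** Let $v\le1$ and $b=1$. Then $w=e^{-\sigma}$ is uniform on $(0,1)$. Condition on $\sigma$. Introduce independent times $\sigma_i\sim\mathrm{Exp}(h_i)$, and say that $i$ *blocks* at time $\sigma_i$ if $\tau_i>\sigma$. Given the lapse times, the first block occurs at rate $H_\sigma$. So we may use it in place of $\sigma'$ when computing the law of $M_T$.

During $[0,\sigma]$, each incumbent has at most one event. It lapses with density $e^{-t}$, or it blocks with density $wh_ie^{-h_it}$. Let $Y_i(t)$ start at $1$, jump to $1+wh_i$ at a lapse, and jump to $0$ at a block. Before its jump, the drift of $Y_i$ is a positive multiple of

$$wh_i\,e^{-t}-wh_i\,e^{-h_it}\le0.$$

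The $Y_i$ are thus independent nonnegative supermartingales, and their product is a supermartingale. Just before $T$ nobody has blocked, and $1+wh_i\ge(1+w)^{h_i}$. So the product is then almost surely at least $(1+w)^{M_T}$. The maximal inequality and (5) give, for $y>0$,

$$x_1\le\int_0^1(1+w)^{-y-1}\,dw\le\frac1y.$$

Hence $\operatorname{Reg}(x_1)\le1$.

For the lower bound, fix $0<R<u<1$. Suppose a feasible rule $x$ has regret at most $R$. Start from $\alpha=(v,\dots,v)$ and stop the supermartingale of Theorem 1 at $\tau^*=\max_i\tau_i$. This gives

$$x(\alpha,u)\ge\ell_R(u)\,\mathbb Ee^{-u\tau^*}=\ell_R(u)\prod_{j=1}^n\frac j{j+u}\ge\ell_R(u)\,(en)^{-u}.$$

Since $u<1$, the loss $(nv-u)\,x(\alpha,u)$ exceeds $R$ for large $n$, a contradiction. ∎

**Proof of Proposition 2.** For monotone rules, the required inspection cost is the right-hand side of (1) with $\alpha_i'=0$, which is linear in the rule. For $x_b$, this cost is zero when $u\ge H+b$. Otherwise it is at most the fee, hence at most $ux_b$. By (5) and Lemma 4(c), its expectation given $\alpha$ is at most

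$$\gamma\int_0^{H+b}x_b\,du\le\gamma\,\mathbb EM_T\le\gamma\Big(\frac vb+4\Big).$$

Mixing over $b$ gives $\gamma(v/(2R)+4)\le\gamma R$. The allocative loss is at most $R$, by the proof of Theorem 2, part 1. ∎

## C Appendix: Power Interference

**Proof of Theorem 3, upper bounds.** Write $b=\lambda\beta$, where $\lambda=1+16v/\beta^2$. Fix a profile with $y=H-u>0$, so that $0<u<nv$. Evaluate the harms $h_i$ at this initial $u$, and put

$$H_t=\sum_ih_i\mathbf 1\{\tau_i>t\},\qquad Z_t=u-H_t,\qquad T_z=\inf\{t:Z_t\ge z\}.$$

*Step 1: passage times.* We claim that for $s\ge1$ and $0<z\le u$,

$$\mathbb Ee^{-sT_z}\le\frac{u+v}{sy}\Big(1+\frac{sv}u\Big)^{-(z/v-1)^+}.\tag{7}$$

Let $\kappa=s/(u+v)$ and $\chi_t=1/\big(1+\kappa(H_t-u)^+\big)$. While $d=H_t-u>0$, the drift of $\chi_t$ divided by $\chi_t$ is

$$\sum_{i:\tau_i>t}\frac{\kappa\min\{h_i,d\}}{1+\kappa(d-h_i)^+}\le\frac{\kappa(u+d)}{1+\kappa(d-v)^+}\le\frac{s+\kappa(d-v)^+}{1+\kappa(d-v)^+}\le s.$$

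So $e^{-st}\chi_t$ is a supermartingale until $T_0$, and $\mathbb Ee^{-sT_0}\le\chi_0\le(u+v)/(sy)$.

After $T_0$ we have $H_t\le u$. With $A=1+sv/u$, the relative drift of $A^{Z_t/v}$ is then

$$\sum_{i:\tau_i>t}\big(A^{h_i/v}-1\big)\le\frac{H_t}v(A-1)\le s.$$

Since $Z_{T_0}\le v$, optional stopping bounds the conditional expectation of $e^{-s(T_z-T_0)}$ by $A^{1-z/v}$. It is also at most $1$. This proves (7).

*Step 2: a union bound.* Each harm is a concave function of the entrant's value that vanishes at zero. Hence $\Gamma(t)\le Z_t\,u(t)/u$. Put $z_j=u\lambda^{-j}$. If $\Gamma(t)\ge b$, then $Z_t\in(z_j,z_{j-1}]$ for some $j\ge1$, and

$$L(T_{z_j})\ge u(t)\ge bu/z_{j-1}=\beta\lambda^j.$$

Consequently $x_b\le\sum_{j\ge1}\mathbb E\exp(-\beta\lambda^jT_{z_j})$. With $m_j=z_j/v<n$, inequality (7) gives

$$y\,x_b\le\frac v\beta\sum_{j\ge1}\Big[\lambda^{-j}+m_j\Big(1+\frac\beta{m_j}\Big)^{-(m_j-1)^+}\Big].$$

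*Step 3: summation.* Let $f(m)=\exp\big(-m\beta/(m+\beta)\big)$. Since $\ln(1+\beta/m)\ge\beta/(m+\beta)$, the second term in the bracket is at most $e\,m_jf(m_j)$. The function $f$ is decreasing, and $m_j=\frac\lambda{\lambda-1}(m_j-m_{j+1})$. Hence

$$\sum_jm_jf(m_j)\le\frac\lambda{\lambda-1}\int_0^nf.$$

We have $f(m)\le e^{-m/2}$ for $m\le\beta$, then $f(m)\le e^{-\beta/2}$ for $\beta\le m\le\beta^2$, and $f(m)\le e^{1-\beta}$ for $m\ge\beta^2$. As $\beta\ge1+\ln n$,

$$\int_0^nf\le2+\beta^2e^{-\beta/2}+ne^{1-\beta}\le2+16e^{-2}+1<5.2.$$

Altogether,

$$y\,x_b\le\frac v\beta\cdot\frac\lambda{\lambda-1}\,(1+5.2e)\le\frac{16v\lambda}{\beta(\lambda-1)}=b.$$

So $\operatorname{Reg}(x_b)\le b$. The choices $\beta=1+\ln n+4\sqrt v$ and $\beta=1+\ln n$ give the two stated upper bounds. ∎

**Proof of Theorem 3, lower bounds.** Lemma 2 gives $R_n\ge\rho(v)$. Now let $n$ be large, and suppose a feasible rule $x$ has regret $R\le\ln n$. Put

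$$t=\frac1{\ln n},\qquad\alpha_i=\frac{1+t^2}n,\qquad u=\frac{nv}{1+t^2},\qquad s=\frac{R+1}{t-2t^2}.$$

For large $n$ we have $s\le u$ and $st\le R+4$. At this profile, $H-u\ge t^2nv/2$.

At time $t$, the sum $\sum_i\alpha_i(t)$ has mean $(1+t^2)e^{-t}\le1-t+\frac32t^2$ and variance at most $1/n$. By Chebyshev's inequality, for large $n$ it is at most $1-t+2t^2$ with probability at least $1/2$. Independently, $u(t)\ge s$ with probability $e^{-st}$.

When both events occur, $\Gamma(t)\ge s(t-2t^2)=R+1$. By (2), the rule shares at that state with probability at least $1/(R+1)$. Theorem 1 now gives

$$R\ \ge\ (H-u)\,x(\alpha,u)\ \ge\ \frac{t^2nv}2\cdot\frac{e^{-R-4}}{2(R+1)}.$$

Using $R\le\ln n$, we obtain $R\ge\ln n-4\ln\ln n-O(1)$.

For $v\ge1$, the constant here and the threshold on $n$ can be taken independent of $v$. Also $\rho(v)=\Omega(\sqrt v)$ on $v\ge1$, by Lemma 3 and because $\rho$ is positive and increasing. These two facts give the uniform statement. ∎

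## D Appendix: Collusion

**Proof of Theorem 4.** Lemmas 2 and 3 give the lower bound. For the upper bound, fix $\varepsilon\in(0,1)$ and define $R$ by $nv=(2-\varepsilon)R^2$. We construct a collusion-proof mechanism with regret at most $R$ whenever $R$ is large in terms of $\varepsilon$.

*The sharing rule.* Suppressing the dependence on $u$, define

$$\omega(H)=\begin{cases}(u-H)/R,&H\le u-R,\\[2pt] R/(2R+H-u),&H\ge u-R,\end{cases}\qquad\xi=\frac\omega{1+\omega},\qquad\theta=\Big(1-\frac{R^2}{u^2}\Big)^+.$$

Let $x=\theta\,\xi(H)$, which is monotone. If $\Gamma\ge R$, then

$$x\ge\Big(1-\frac{R^2}{\Gamma^2}\Big)\frac\Gamma{\Gamma+R}=1-\frac R\Gamma.$$

If $\Gamma<0$, then $x\le R/(3R+|\Gamma|)$. So the regret is at most $R$. No inspection is needed when $u\le R$ or $H=0$, so assume $u>R$ and $H>0$.

*The fee.* Let $m=\min\{u,H\}$. Integration by parts gives $p=\int_R^us\,\xi\,d\theta+\int_R^us\,\theta\,d\xi$, where $s$ is the entrant's value. Use $\xi\ge R/(2R+H)$ in the first integral. In the second, use $s\theta(s)\ge s-R$ and keep only $s\le m$, where $\xi=R/(3R+H-s)$. We obtain $p\ge p_1+p_2$, where

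$$p_1=\frac{2R^2}{2R+H}\Big(1-\frac Ru\Big),\qquad p_2=R\,\psi\Big(\frac{(m-R)^+}{H+2R}\Big),\qquad\psi(r)=\frac r{1-r}+\ln(1-r).$$

*Inspections.* Incumbents are sampled in proportion to their reported harm, and any detected lie triggers sharing. Let $H$ be the reported total and $H'$ the part reported by truthful incumbents. The true total is at least $H'$. It therefore suffices to make the overall probability of sharing at least $\theta\xi(H')$.

*Case A: $u(u+R)\le RH$.* Put $a(z)=\xi(0)-\xi(z)$. On a part of the exclusivity event of probability $\theta a(H)$, inspect one sampled incumbent. For $z\le u-R$,

$$a(z)=\frac R{R+u-z}-\frac R{R+u}\ge\frac{Rz}{(R+u)^2}\ge\frac u{u+R}\cdot\frac zH\ge a(H)\,\frac zH.$$

By concavity of $a$ on $[u-R,H]$, the inequality $a(z)\ge a(H)z/H$ extends to all $z\le H$. A lie is therefore detected with probability

$$\theta a(H)\Big(1-\frac{H'}H\Big)\ge\theta\big(\xi(H')-\xi(H)\big),$$

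as required. The cost is at most $\theta\xi(0)=1-R/u$. This is at most $p_1$, because $2R+H\le2R^2$ for large $R$.

*Case B: $u(u+R)>RH$.* Let

$$\mu_0=\big(\sqrt H-\sqrt{H-m}\big)^2/R,\qquad\mu=\max\{1,\mu_0\}.$$

On a part of the exclusivity event of probability $\theta(1-\xi(H))$, take a geometric number of independent samples, with mean $\mu$ and support $\{1,2,\dots\}$. If $H'=0$, a lie is certain to be found. Otherwise all liars escape with probability $1/\big(1+\mu(H-H')/H'\big)$. Since

$$\frac{1-\xi(H)}{1-\xi(H')}\le1+\omega(H')-\omega(H),$$

it suffices to prove that

$$H'\,\frac{\omega(H')-\omega(H)}{H-H'}\le\mu\qquad\text{for }0<H'<H.\tag{8}$$

Suppose $H'\le u-R$. As $\omega(H)\ge(u-H)^+/R$, the left-hand side of (8) is at most $H'(m-H')/\big(R(H-H')\big)$. With $z=H-H'$, this equals

$$\frac1R\Big(2H-m-z-\frac{H(H-m)}z\Big),$$

which is at most $\mu_0$ by the arithmetic–geometric mean inequality.

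Suppose instead that $H'>u-R$. The left-hand side of (8) equals

$$\frac{H'}{2R+H'-u}\cdot\frac R{2R+H-u}.$$

If $u\le2R$, both factors are at most $1$. If $u>2R$, the product decreases in $H'$, so it is bounded by its value at $H'=u-R$. This proves (8).

It remains to cover the cost, which is at most $\theta\mu$. We have

$$\frac{p_1}\theta=\frac{2R^2}{(2R+H)(1+R/u)}\ge\frac{R^2}{2R+H}.$$

In Case B, $2u^2>RH$, so $HR/u\le\sqrt{2RH}\le2R^{3/2}$. For large $R$ it follows that

$$(2R+H)(1+R/u)\le H+4R+2R^{3/2}\le2R^2,$$

and hence $p_1\ge\theta$. Thus $p_1$ alone covers the cost unless $\mu_0>\max\{1,R^2/(2R+H)\}$.

In that remaining case, $\mu_0\le m^2/(RH)$ gives first $H\ge m>R$, and then $m^2>R^3/3$. Put $r=m/H$ and $r'=(m-R)/(H+2R)$. Then $r'/r\to1$ uniformly over these profiles as $R\to\infty$.

Let $\varphi(r)=(1-\sqrt{1-r})^2$. The ratio $\varphi(r)/r^2=(1+\sqrt{1-r})^{-2}$ is positive and continuous on $[0,1]$, so $\varphi(r')/\varphi(r)\to1$ uniformly as well. Writing $1-r'=e^{-2t}$, we also have

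$$\psi(r')=e^{2t}-1-2t\ge2t^2\ge2(1-e^{-t})^2=2\varphi(r').$$

For large $R$, therefore,

$$p_2\ge2R\,\varphi(r')\ge(2-\varepsilon)R\,\varphi(r)\ge\frac HR\,\varphi(r)=\mu_0.$$

The fee covers the inspections at every profile, so $R_n^{\rm col}\le\sqrt{nv/(2-\varepsilon)}$ for large $nv$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
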